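# A Short Analysis of the Expansion Algorithm for the Maximum Leaf Spanning Tree Problem on Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem Maximum Leaf Spanning Tree (MLST) asks for a directed spanning tree of a rooted digraph with as many leaves as possible. Schwartges, Spoerhase, and Wolff showed that, on acyclic digraphs, a greedy expansion algorithm achieves ratio 2 in linear time.

We give a short proof of their theorem by counting parents instead of leaves. The nodes that the expansion stage leaves unmarked have pairwise distinct parents in every spanning tree, and this single observation replaces the main lemma of the original analysis. The same count shows that, on acyclic digraphs, the ratio 3/2 of Fernandes and Lintzmayer can be achieved in linear time.

## 1 Introduction

In a network that broadcasts along a tree, the internal nodes must forward messages, whereas the leaves only listen. If forwarding is the expensive task, one wants a tree with many leaves. This is the problem MAXIMUM LEAF SPANNING TREE (MLST): given a digraph $G$ and a root $r$ from which all nodes are reachable, find a spanning tree directed away from $r$ whose number of leaves is maximum. This paper deals with *acyclic* digraphs, where the problem is still MaxSNP-hard [12].

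*Previous results and related work.* For undirected graphs, expansion strategies give ratio 3, as shown by Lu and Ravi [10], and ratio 2, as shown by Solis-Oba [13]; see also Liao and Lu [9]. For general digraphs, Daligault and Thomassé [2] obtained ratio 92.

Schwartges, Spoerhase, and Wolff [12] adapted expansion to acyclic digraphs. Their main result (Theorem 2 of [12]) states that the resulting algorithm has ratio 2 and runs in linear time. Their proof counts the leaves in each component of an intermediate forest and tracks the leaves lost when the components are joined. To bound the optimum, it maps certain roots and leaves to ancestors in an optimum tree, called *witnesses*, and proves this map injective by a case analysis on paths.

Fernandes and Lintzmayer improved the ratio to 3/2 using a maximum matching [4], and then to 7/5 using local search for set packing [5]. The analysis in [4] cites the witness lemma of [12] and extends its technique. Neuwohner [11] reached ratio 4/3. Her paper also contains a short reduction from acyclic MLST to weighted set packing (we describe this part from memory). It rests on the fact that a tree has $1+\sum_v(\operatorname{outdeg}(v)-1)$ leaves, the sum being over its internal nodes. Following this reduction by a charging argument for maximal packings is the shortest earlier route to ratio 2 that we know of.

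Choosing few parents is a set cover problem, and maximizing leaves resembles the complementary objectives studied by Halldórsson [7] and by Duh and Fürer [3]. For the objective "number of elements minus number of sets", Boileau et al. [1] prove ratio 2 for the greedy rule that always takes a set covering the most new elements. They use bounds on the progress of that rule, whereas the expansion algorithm may process the nodes in any order.

*Our contribution.* We prove the main theorem of [12] for the same algorithm, with all of its arbitrary choices. If $M$ is the set of nodes marked by the end of the expansion stage, then the output tree has at least $(|M|+1)/2$ leaves, and no spanning tree has more than $|M|$. Both inequalities appear in [12] in other notation. What we contribute is their proofs, which take three sentences each.

In contrast to [12] and [4], we use no forest components, witnesses, paths in an optimum tree, or case distinctions. In contrast to the route through set packing, we need no leaf formula, no translation between trees and packings, and no charging. The one idea we borrow is the standard lower bound for set cover: elements no two of which lie in a common set must be covered by different sets.

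Section 2 contains the complete proof and relies on no outside result. Section 3, which is not needed for that proof, applies the same count to a linear-time variant of the 3/2-approximation algorithm of [4].

Throughout, $G=(V,E)$ is an acyclic digraph without parallel edges, given by adjacency lists. It has $n$ nodes and $m$ edges, and every node is reachable from the root $r$. In a spanning tree $T$, each node other than $r$ has one incoming edge, whose tail is its *parent*. The *leaves* are the nodes that are nobody's parent. We write $L(T)$ for the set of leaves and OPT for the maximum of $|L(T)|$ over all spanning trees.

## 2 Expansion Algorithm

We first recall the algorithm of Schwartges et al. and check its correctness. We then bound its ratio and show that the bound is exact.

### 2.1 Description of the Algorithm

We state Algorithm 1 of [12] in terms of parents. We omit the marks set in its second stage, which do not affect the output.

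**Algorithm 1.**

```
mark r
{ expansion stage }
foreach node v, in any order do
    if v has at least two unmarked out-neighbors then
        expand v: make v the parent of all of them and mark them
{ connection stage }
foreach unmarked node u do
    make any in-neighbor of u the parent of u
return the graph T on V with edges (parent of u, u) for u ≠ r
```

**Lemma 1.** *Algorithm 1 returns a spanning tree of $G$ and takes $O(n+m)$ time.*

*Proof.* Every node $u\ne r$ has an in-neighbor and receives a parent exactly once, either when it is marked or in the connection stage. The root receives none. Since $G$ is acyclic, a walk that keeps moving to the parent never repeats a node, so it ends at $r$. Hence $T$ is a spanning tree.

The expansion stage scans each adjacency list at most twice, and one more pass over the edges finds an in-neighbor for each unmarked node. □

### 2.2 Performance Guarantee

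Let $M$ be the set of marked nodes, including $r$, at the end of the expansion stage. We compare both the optimum and the output with $|M|$.

**Lemma 2.** $\mathrm{OPT}\le |M|$.

*Proof.* No node $v$ has two out-neighbors outside $M$, since both would have been unmarked when $v$ was processed, and $v$ would have marked them. So, in every spanning tree, the $n-|M|$ nodes outside $M$ have pairwise distinct parents. These parents are not leaves, so there are at most $|M|$ leaves. □

**Lemma 3.** *The output tree satisfies $|L(T)|\ge (|M|+1)/2$.*

*Proof.* Each expansion marks at least two new nodes of $M\setminus\{r\}$, so the expansion stage uses at most $(|M|-1)/2$ parents. The connection stage uses at most $n-|M|$ parents, one for each unmarked node. All other nodes are leaves, so

$$|L(T)|\;\ge\; n-\frac{|M|-1}{2}-(n-|M|)\;=\;\frac{|M|+1}{2}\,.\qquad\square$$

Together, the three lemmas give the theorem of Schwartges et al.

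**Theorem 1.** *On rooted acyclic digraphs, the expansion algorithm runs in linear time and has approximation ratio 2. More precisely, for every processing order and all choices in the connection stage, its output $T$ satisfies $\mathrm{OPT}\le 2|L(T)|-1$.*

*Proof.* Lemma 1 gives feasibility and the running time. By Lemmas 2 and 3, $\mathrm{OPT}\le|M|\le 2|L(T)|-1$. □

For comparison, $|M|$ equals the quantity $|V(\bar F)|-k$ of [12]. Thus Lemma 2 replaces the witness lemma (Lemma 5) of that paper, and Lemma 3 replaces its Lemmas 3 and 4. Subtracting lost leaves from $n$, as we do in Lemma 3, also occurs in [4, Lemma 3.1].

### 2.3 Tight Example

Schwartges et al. used binary trees to show that the ratio can approach 2. In the following variant, Lemmas 2 and 3 both hold with equality.

For $k\ge1$, take the nodes $r,v_1,\dots,v_{2k+1}$. Add an edge from $r$ to every $v_i$ and, for $i\le k$, edges from $v_i$ to $v_{2i}$ and $v_{2i+1}$. If $v_1,\dots,v_k$ are processed first, all of them are expanded. Only $v_1$ remains unmarked, and it is connected to $r$. The output has $k+1$ leaves, whereas the star centered at $r$ has $2k+1=|M|$.

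## 3 Matching-Based Algorithm

Fernandes and Lintzmayer [4] first expand nodes with at least three unmarked out-neighbors and then choose the expansions of size two by a maximum matching. A similar scheme for set cover is due to Goldschmidt, Hochbaum, and Yu [6]. Counting parents gives a short analysis, and it shows that an approximate matching suffices. We obtain such a matching by the classical method of removing short augmenting paths [8].

**Lemma 4.** *In an undirected graph whose maximum matchings have size $\nu$, a matching of size at least $2\nu/3$ can be found in linear time.*

*Proof.* Start from a greedy maximal matching $N_0$, and call a node *free* if the current matching does not cover it. Examine each edge $uv$ of $N_0$ once. If $u$ and $v$ have distinct free neighbors $u'$ and $v'$, respectively, replace $uv$ by $uu'$ and $vv'$. For this test it suffices to find up to two free neighbors of each endpoint, so the total time is linear.

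Covered nodes stay covered, so the final matching $N$ is maximal. Moreover, no edge of $N$ is the middle edge of an augmenting path of length three. An edge of $N_0$ in that position would have been replaced when it was examined. A new edge has an endpoint that $N_0$ did not cover, and this endpoint has no free neighbor since $N_0$ is maximal.

Hence every augmenting path contains at least two edges of $N$. The symmetric difference of $N$ and a maximum matching contains $\nu-|N|$ node-disjoint augmenting paths. Therefore $|N|\ge2(\nu-|N|)$. □

**Algorithm 2.**

1. Mark $r$ and run the expansion stage with "at least three" in place of "at least two". Let $M$ be the set of marked nodes after this step, and let $U=V\setminus M$.
2. Form the undirected graph $H$ on $U$ in which two nodes are adjacent if they have a common in-neighbor in $G$. Compute a matching $N$ of $H$ by Lemma 4. For each edge of $N$, make a common in-neighbor the parent of both endpoints, and mark them.
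3. Run the connection stage and return the resulting graph $T$.

**Theorem 2.** *On rooted acyclic digraphs, Algorithm 2 runs in linear time and returns a spanning tree $T$ with $|L(T)|\ge(2\,\mathrm{OPT}+1)/3$. In particular, it has approximation ratio 3/2.*

*Proof.* As in Lemma 2, no node has three out-neighbors in $U$. So each node of $G$ contributes at most one edge to $H$, and $H$ can be built in linear time, together with a common in-neighbor for each edge. Feasibility and the running time now follow from Lemma 4 and the proof of Lemma 1.

Let $\nu$ be the size of a maximum matching of $H$. In any spanning tree, group the nodes of $U$ by their parents. Each group has one or two nodes, and the groups of size two form a matching of $H$. Hence there are at least $|U|-\nu$ parents, and $\mathrm{OPT}\le|M|+\nu$.

Step 1 uses at most $(|M|-1)/3$ parents, and steps 2 and 3 together use at most $|U|-|N|$. Since $|N|\ge2\nu/3$, we obtain

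$$|L(T)|\;\ge\;\frac{2|M|+1}{3}+|N|\;\ge\;\frac{2(|M|+\nu)+1}{3}\;\ge\;\frac{2\,\mathrm{OPT}+1}{3}\,.\qquad\square$$

The bound $\mathrm{OPT}\le|M|+\nu$ is Lemma 3.3 of [4], where it is proved with witnesses.

## 4 Concluding Remarks

The ratio 2 of the expansion algorithm follows from two counts of parents, one in an arbitrary spanning tree and one in the output. Neither count uses acyclicity. That assumption enters only in Lemma 1, where it ensures that every choice of parents yields a tree. With an approximate matching, the same counts give ratio 3/2 in linear time on acyclic digraphs. We do not know whether the ratio 4/3 of [11] can also be reached in linear time.
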